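# The Price of Relaxation in State-Adversarial Policy Optimization: Exact Penalties and a Horizon Threshold

Claude

*Autonomous unpublished manuscript*

## Abstract

Relaxed state-adversarial training skips each attack on the state with probability $\alpha$. Lien et al. (2023) justify it by bounding the resulting overestimate of the worst-case return by a term of order $\alpha H^3$, where $H$ is the effective horizon, plus a policy-shift term. We determine the best possible penalty. For their adversary, we remove the policy-shift term, add a necessary correction for action-dependent rewards, and find the exact constant when the attack radius $\epsilon$ is below the step length $\delta$ of the dynamics. For an adversary that is greedy for the relaxed value, we certify the return against *all* history-dependent attacks and determine the optimal penalty up to universal constants for every $\alpha,\epsilon,\delta$ and $H$. This penalty drops to order $\alpha H^2$ precisely when $\epsilon>\delta$ on convex state spaces, and when $\epsilon\ge2\delta$ on general ones. Finally, a state-dependent relaxation achieves order $\alpha H^2$ at every radius, with an optimal constant for $\epsilon<\delta$.

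## 1. Introduction

Reinforcement learning (RL) agents trained in simulation must tolerate errors in the simulated dynamics. Domain randomization (DR) addresses this by varying simulator parameters (Tobin et al., 2017). State-adversarial training instead moves each next state to a nearby state of low value (Kuang et al., 2022). Since attacking every transition makes agents overly cautious, Relaxed State-Adversarial Policy Optimization (RAPPO; Lien et al., 2023) skips each attack with probability $\alpha$.

The main theorem behind RAPPO states that the fully attacked return is at least the relaxed return minus a penalty. The algorithm chooses $\alpha$ by maximizing this lower bound, so the size of the penalty matters. It is cubic in the horizon $H=1/(1-\gamma)$, and it covers only one particular adversary. This raises a question: *How much can relaxation hide about the worst case, and when is the cubic cost avoidable?*

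Our answer has four parts. (1) For a fixed adversary, we prove a bound with no policy-shift term and show that it is sharp. (2) We extend the guarantee to all history-dependent adversaries without increasing the relaxation penalty. (3) We locate a threshold in the attack radius above which a factor of $H$ disappears, with matching lower bounds on both sides and across the transition. (4) We show that state-dependent relaxation, which Lien et al. leave to future work, removes this factor below the threshold too. No result requires continuous dynamics, continuous policies or mixing.

## 2. Related Work

**Average-Case and Worst-Case Returns.** Robust Markov decision processes (MDPs) optimize against a set of kernels (Iyengar, 2005; Nilim & El Ghaoui, 2005). Jiang et al. (2021) related the DR objective to the worst case in total variation. Theorem 2 of Lien et al. (2023), the closest result to ours, uses Lipschitz rewards and bounded steps instead. Adversaries that act at random times also appear in Tessler et al. (2019). Schott et al. (2026) observe that mixing kernels need not preserve a fixed fraction of the gap between nominal and worst-case values, and they adapt attack magnitudes for that purpose.

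**Simulation Lemmas.** Lobel & Parr (2024) proved the tight simulation lemma for bounded rewards by tracking the overlap of two processes. The factor $\gamma\alpha/(1-\gamma+\gamma\alpha)$ below, and the $2R_{\max}$ branch of Theorem 1, are theirs. Wasserstein bounds (Asadi et al., 2018; Neufeld & Sester, 2023) assume Lipschitz dynamics, which we do not.

**Recovery from Errors.** In imitation learning, an assumption of recoverability saves a factor of the horizon (Ross et al., 2011; Spencer et al., 2021). We *derive* recoverability for the adversary from the geometry and find exactly when it is guaranteed. Analyzing backtracking as a biased random walk is a classical idea in noisy computation (Feige et al., 1994). Section 4.4 uses the standard convexity of occupancy measures (Altman, 1999).

## 3. Preliminaries

Consider an MDP $(\mathcal S,\mathcal A,P_0,R,\mu,\gamma)$ with $|R|\le R_{\max}$ and $\gamma\in(0,1)$. The state space is a Borel subset of a finite-dimensional normed space with distance $d$. Rewards, kernels and stationary policies are Borel. We write $V^\pi(s|P)$ for the discounted value under a kernel $P$, and $J(\pi|P)=\mathbb E_{s\sim\mu}V^\pi(s|P)$. Averaging $R$ and $P_0$ over $\pi$ gives a reward $r^\pi$ and a Markov operator $P^\pi$.

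We keep the two assumptions of Lien et al., with constants $\delta,L>0$:

- **Bounded steps:** $d(s,s')\le\delta$ almost surely for $s'\sim P_0(\cdot|s,a)$.
- **Lipschitz rewards:** $|R(s,a)-R(s',a)|\le L\,d(s,s')$.

Let $\kappa$ be an upper bound on $|R(s,a)-R(s,a')|$. This is not an extra assumption, since $\kappa=2R_{\max}$ always works. For rewards that depend only on the state, $\kappa=0$.

Fix $\epsilon>0$ and $\alpha\in[0,1]$, let $\mathcal N_\epsilon(z)=\{s\in\mathcal S:d(s,z)\le\epsilon\}$, and put

$$H=\frac1{1-\gamma},\qquad q=1-\gamma+\gamma\alpha,\qquad C=\kappa+LH(\epsilon+2\gamma\delta).$$

In sharpness statements, suprema range over MDPs and policies with the given $\gamma,\delta,L,\kappa$, with no restriction on $R_{\max}$ or the dimension. All our examples can be realized in the $L_\infty$-norm.

## 4. Optimal Penalties for Relaxed State Adversaries

### 4.1. Relaxed Kernels and the Existing Bound

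**Definition 1 (Relaxed Kernel).** An *attack map* is a Borel map $\Gamma$ with $\Gamma(z)\in\mathcal N_\epsilon(z)$. The kernel $P^{\Gamma,\alpha}$ draws $z\sim P_0(\cdot|s,a)$. It outputs $z$ with probability $\alpha$, which we call a *skip*, and $\Gamma(z)$ otherwise.

Lien et al. use the map $\Gamma^\pi$ that minimizes $V^\pi(\cdot|P_0)$ over each neighborhood. For $\Gamma=\Gamma^\pi$ and $\eta=\sup_s d_{\rm TV}(\pi(\cdot|s),\tilde\pi(\cdot|s))$, their Theorem 2 asserts

$$J(\tilde\pi|P^{\Gamma,0})\ge J(\tilde\pi|P^{\Gamma,\alpha})-4\gamma\alpha H^3L(\epsilon+\delta)-4\eta\big(\gamma H^3L(\epsilon+\delta)+HR_{\max}\big).\tag{1}$$

**Two issues with Equation 1.** *(1) A term in $\kappa$ is needed.* Take $\mathcal S=\{0,\epsilon\}$, $\mathcal A=\{0,1\}$, $R(s,a)=a$, motionless dynamics and initial state $0$. Let $\pi=\tilde\pi$ play $1$ at state $0$ and $0$ at state $\epsilon$. The attacked return is $1$ and the relaxed return is $1/(1-\gamma\alpha)$. Every $L>0$ is admissible, so Equation 1 as printed fails for $\alpha>0$ and small $L$. It is valid when $\kappa=0$, as Theorem 1 implies.

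*(2) The map $\Gamma^\pi$ need not be the worst case.* Take states $-2,0,1,2,3$ with rewards $-3,0,-1,-2,-12$, motionless dynamics, $\gamma=1/2$ and initial state $0$. With radius $2$, the greedy attack stops at $-2$ and the return is $-3$. With radius $1$, it visits $1,2,3$ and the return is $-4$. Thus the monotonicity claimed in their Lemma 1 can fail, and the true worst case needs a separate argument.

### 4.2. A Fixed Adversary

**Theorem 1 (The Sharp Penalty for a Fixed Attack Map).** For every attack map $\Gamma$ and every policy $\tilde\pi$,

$$J(\tilde\pi|P^{\Gamma,0})\ge J(\tilde\pi|P^{\Gamma,\alpha})-\frac{\gamma\alpha H}{q}\min\{2R_{\max},C^+\},\qquad C^+=C+\gamma(1-\alpha)LH\epsilon.\tag{2}$$

If $\Gamma=\Gamma^{\tilde\pi}$, then $C^+$ can be replaced by $C$. For $\Gamma=\Gamma^\pi$, the supremum of $J(\tilde\pi|P^{\Gamma,\alpha})-J(\tilde\pi|P^{\Gamma,0})$ is:

- (a) exactly $\gamma\alpha HC/q$ over $\tilde\pi=\pi$, if $\epsilon<\delta$;
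- (b) exactly $\gamma\alpha HC^+/q$ over all pairs $\pi,\tilde\pi$, if $\epsilon<\delta$ and $\gamma\ge1/2$;
- (c) at least $\gamma\alpha HC^+/(4q)$ over $\tilde\pi=\pi$, for all $\epsilon,\delta,\gamma$, if $\kappa=0$.

Appendix A proves the bound and Appendix C proves sharpness. For $\kappa=0$, the penalty in Equation 2 is smaller than the first penalty in Equation 1 by a factor of at least $2(1+\gamma\alpha H)$. The second penalty is gone.

**Remark 1.** Our single-policy bounds use only an $L$-Lipschitz function $f$ with $f\le r^\pi\le f+\kappa$. They therefore hold with $\kappa=0$ whenever $r^\pi$ itself is $L$-Lipschitz.

By part (c), the order $\alpha H^3$ is unavoidable for $\Gamma^\pi$ at every radius when $\alpha\le1/H$. To do better, we must change the adversary or the skipping rule.

### 4.3. The True Worst Case and the Horizon Threshold

**Definition 2 (Self-Consistent Relaxed Return).** Let $Mv(z)=\inf_{s\in\mathcal N_\epsilon(z)}v(s)$. Define $U_\alpha^\pi$ by

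$$U_\alpha^\pi=r^\pi+\gamma P^\pi\big(\alpha U_\alpha^\pi+(1-\alpha)MU_\alpha^\pi\big),\tag{3}$$

and set $J_\alpha(\pi)=\mathbb E_\mu U_\alpha^\pi$ and $J_{\rm wc}(\pi)=J_0(\pi)$.

Equation 3 describes an exact critic that is trained on relaxed transitions and also directs the attack. At $\alpha=0$ it is the evaluation equation of Kuang et al. (2022).

We use a standard fact: in a discounted Borel control problem with bounded costs, the optimal cost over history-dependent strategies is the unique bounded lower semianalytic solution of the Bellman equation (Bertsekas & Shreve, 1978, Chapter 9). Hence $J_\alpha(\pi)$ is the infimum of the return over all adversaries of radius $\epsilon$ whose turns are skipped independently with probability $\alpha$. In particular, $J_{\rm wc}$ is the true worst-case return.

**Definition 3 (Recovery Margin).** For general and for convex state spaces, respectively, let

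$$\rho=1-\frac1{\max\{1,\lfloor\epsilon/\delta\rfloor\}}\qquad\text{and}\qquad\rho=\Big(1-\frac\delta\epsilon\Big)_+ .$$

**Theorem 2 (A Certificate Against All Adversaries).** For every policy $\pi$,

$$0\le J_\alpha(\pi)-J_{\rm wc}(\pi)\le\frac{\gamma\alpha H}{q}\min\{2R_{\max},C\}.\tag{4}$$

If $\mathcal S$ is convex, $C$ can be replaced by $C^-=\kappa+LH(q\epsilon+2\gamma\delta)$. If $\alpha<\rho$, then also

$$J_\alpha(\pi)-J_{\rm wc}(\pi)\le\gamma\alpha H\big(\kappa+LH(\epsilon+\delta)\big)\Big(1+\frac1{\rho-\alpha}\Big).\tag{5}$$

Appendix B contains the proof. Together, these bounds are optimal up to universal constants.

**Theorem 3 (The Minimax Penalty).** Let $G^*$ be the supremum of $J_\alpha(\pi)-J_{\rm wc}(\pi)$ over general state spaces, or over convex ones, and let $\rho$ be the corresponding margin. For all $\alpha,\gamma,\epsilon,\delta,L,\kappa$,

$$\frac13\cdot\frac{\gamma\alpha HC}{q+\rho}\;\le\;G^*\;\le\;6\cdot\frac{\gamma\alpha HC}{q+\rho}.\tag{6}$$

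Moreover, $G^*=\gamma\alpha HC/q$ for general spaces with $\epsilon<\delta$, and $G^*=\gamma\alpha HC^-/q$ for convex spaces with $\epsilon\le\delta$.

Appendix D contains the proof. For fixed $L,\kappa,\epsilon,\delta$ and large $H$, the penalty has order $\min\{\alpha H^3,H^2\}$ if $\rho=0$ and order $\alpha H^2$ if $\rho>0$.

**Why does a factor of the horizon disappear?** Comparing the two trajectories at equal times allows one skip to separate them permanently. Our adversary does not chase the fully attacked trajectory. It steers the process back to the state before the skip and tries the transition again. This takes at most $1/(\rho-\alpha)$ steps on average, so the skip costs only a delay. When $\rho=0$, the dynamics can move away at least as fast as the adversary can pull back.

Let $\Delta_\alpha$ be the smallest applicable upper bound in Theorem 2. Since $J_\alpha\ge J_{\rm wc}$, any maximizer of $J_\alpha$ is $\Delta_\alpha$-optimal for $J_{\rm wc}$. The certificate also survives a policy update during which the attack map is frozen.

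**Corollary 1 (Policy Updates).** Let $\Gamma$ be an attack map with $U_\alpha^\pi\circ\Gamma=MU_\alpha^\pi$. For every $\tilde\pi$, with $\eta$ as in Equation 1,

$$J_{\rm wc}(\tilde\pi)\ge J(\tilde\pi|P^{\Gamma,\alpha})-\Delta_\alpha-\frac{2\eta\,\big(H\kappa+2\gamma H^2L(\epsilon+\delta)\big)}{1-\gamma+\gamma\eta}.$$

We prove this in Appendix B. For $\kappa=0$, each penalty is at most its counterpart in Equation 1, although the left side now covers every adversary.

### 4.4. State-Dependent Relaxation

Below the threshold, the loss comes from the rule that schedules the skips. For $\beta:\mathcal S\to[0,1]$, let $P^{\Gamma,\beta}$ skip with probability $\beta(z)$ when the nominal next state is $z$. Define the *skip rate* of any rule as $(1-\gamma)\sum_{t\ge1}\gamma^{t-1}\Pr(\text{attack }t\text{ is skipped})$. The constant rule has rate $\alpha$.

**Theorem 4 (Optimal Placement of Skips).** For every $\pi$, $\Gamma$ and $\alpha$, there is a $\beta$ with skip rate $\alpha$ such that

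$$J(\pi|P^{\Gamma,\beta})=\alpha J(\pi|P_0)+(1-\alpha)J(\pi|P^{\Gamma,0})\le J(\pi|P^{\Gamma,0})+\gamma\alpha HC.\tag{7}$$

If $\epsilon<\delta$, no smaller penalty holds for all MDPs, even for $\Gamma=\Gamma^\pi$ and randomized history-dependent rules of rate at least $\alpha$.

Appendix E gives $\beta$ explicitly and proves the theorem. Compared with Theorem 1(a), the same skip rate costs exactly $q$ times as much, and $q\to1/H$ as $\alpha\to0$.

## 5. Numerical Comparison

Table 1 evaluates the formulas above. It is not a training experiment.

*Table 1. Penalties for $\gamma=0.99$, $\alpha=0.1$, $L=\delta=1$ and $\kappa=\eta=0$ on general state spaces, without the $R_{\max}$ cap.*

| Bound | Adversary covered | $\epsilon=0.1$ | $\epsilon=4$ |
|---|---|---|---|
| Equation 1 | $\Gamma^\pi$ | $4.4\times10^5$ | $2.0\times10^6$ |
| Theorem 1 | any fixed map | $2.0\times10^4$ | $8.7\times10^4$ |
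| Theorem 2 | all adversaries at once | $1.9\times10^4$ | $1.3\times10^4$ |
| Theorem 4 | any fixed map | $2.1\times10^3$ | $5.9\times10^3$ |

## 6. Concluding Remarks

Under bounded steps and Lipschitz rewards, the minimax price of relaxation is $\gamma\alpha HC/(q+\rho)$ up to universal constants. The cubic horizon cost arises only when skipped attacks cannot be undone quickly. A state-dependent relaxation avoids it even then.

**Limitations and Future Work.** We obtain exact constants only for the ranges of $\epsilon/\delta$ stated in the theorems, and our lower bounds leave $R_{\max}$ unrestricted. Theorem 2 assumes exact minimization over neighborhoods, whereas Theorem 1 covers approximate attacks. The rule in Theorem 4 depends on the policy and the initial distribution, and we have not studied how to estimate it from samples.

## A. Two Lemmas and the Bound in Theorem 1

Fix a policy and write $r,P$ for its reward and nominal operator. The function $f(s)=\inf_aR(s,a)$ is $L$-Lipschitz, and $f(s)\le R(s,a)\le f(s)+\kappa$.

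Let $\Phi$ be either $v\mapsto v\circ\Gamma$ or $M$, and put $\Phi_\alpha v=\alpha v+(1-\alpha)\Phi v$. These operators are monotone and positively homogeneous, and they commute with adding constants. Let $v_\alpha$ be the fixed point of the monotone contraction $v\mapsto r+\gamma P\Phi_\alpha v$.

**Lemma 1 (Envelopes).** With $c=\delta+(1-\alpha)\epsilon$,

$$Hf-\gamma H^2Lc\le v_\alpha\le H(f+\kappa)+\gamma H^2Lc.\tag{8}$$

The same bounds hold for $Q(s,a)=R(s,a)+\gamma\int\Phi_\alpha v_\alpha\,dP_0(\cdot|s,a)$. Moreover,

$$\Phi v_0\ge Hf-LH^2(\epsilon+\gamma\delta).\tag{9}$$

*Proof.* Since $|\Phi f-f|\le L\epsilon$, we have $|\int\Phi_\alpha f\,dP_0(\cdot|s,a)-f(s)|\le Lc$. If $v$ satisfies the upper bound in (8), then

$$R(s,a)+\gamma\!\int\!\Phi_\alpha v\,dP_0(\cdot|s,a)\le f(s)+\kappa+\gamma H\big(f(s)+\kappa+Lc\big)+\gamma^2H^2Lc.$$

Because $1+\gamma H=H$, the right side equals that upper bound. The lower bound is preserved in the same way. Iterating from $Hf$ proves (8) and the claim about $Q$. Finally, (8) at $\alpha=0$ gives $\Phi v_0\ge Hf-HL\epsilon-\gamma H^2L(\epsilon+\delta)$, which is (9). ∎

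**Lemma 2 (Cost of a Skip).** Let $G=\sup(v_\alpha-v_0)$ and $K=\sup P(v_\alpha-\Phi v_0)$. Then $qG\le\gamma\alpha K$.

*Proof.* Subtracting the fixed-point equations gives

$$v_\alpha-v_0=\gamma\alpha P(v_\alpha-\Phi v_0)+\gamma(1-\alpha)P(\Phi v_\alpha-\Phi v_0)\le\gamma\alpha K+\gamma(1-\alpha)G.$$

Take the supremum and use $q=1-\gamma(1-\alpha)$. ∎

**Proof of Equation 2.** Use the policy $\tilde\pi$ and $\Phi v=v\circ\Gamma$. Bounded rewards give $K\le2HR_{\max}$, while (8) and (9) give $K\le HC^+$. Apply Lemma 2 and integrate over $\mu$.

If $\Gamma=\Gamma^{\tilde\pi}$, then $\Phi v_1\le v_1$, so monotone iteration gives $v_\alpha\le v_1$. Using (8) at $\alpha=1$ now yields $K\le HC$. ∎

## B. Proofs of Theorem 2 and Corollary 1

Take $\Phi=M$, and write $U=v_\alpha$ and $W=v_0$. Since $Mv\le v$, we have $W\le U\le v_1$. As above, $K\le H\min\{2R_{\max},C\}$, and Lemma 2 proves (4).

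**The convex refinement.** Let $E=\sup_{x,y}[U(y)-W(x)-HL\,d(x,y)]$, which is finite. Fix $x,y$ at distance $D$, nominal successors $x',y'$, and $x''\in\mathcal N_\epsilon(x')$. Then $d(y',x'')\le D+2\delta+\epsilon$. By convexity, some point of $\mathcal N_\epsilon(y')$ is within $D+2\delta$ of $x''$. Hence

$$\alpha U(y')+(1-\alpha)MU(y')-W(x'')\le E+HL(D+2\delta+\alpha\epsilon).$$

Take the supremum over $x''$, integrate over $x',y'$, and use $r(y)-r(x)\le\kappa+LD$. This gives $E\le\kappa+\gamma E+\gamma HL(2\delta+\alpha\epsilon)$. Thus $K\le E+HL\epsilon\le HC^-$, and Lemma 2 applies.

**Equation 5, step 1: removing the discount.** Put $g=\kappa+LH(\epsilon+\delta)$. By (9) and bounded steps,

$$P\Phi_\alpha U\ge PMW\ge Hf-HL\delta-LH^2(\epsilon+\gamma\delta)=Hf-LH^2(\epsilon+\delta).$$

Now $U-P\Phi_\alpha U=r-(1-\gamma)P\Phi_\alpha U$, and similarly $W-PMW=r-(1-\gamma)PMW$. Therefore

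$$U\le g+P\Phi_\alpha U,\qquad W\le g+PMW.\tag{10}$$

**Step 2: returning to a given state.** Fix $s\in\mathcal S$. In the convex case, let $e=\epsilon$ and $\ell(y)=d(s,y)$. In the general case, let $e=\delta\lfloor\epsilon/\delta\rfloor$, and let $\ell(y)$ be $\delta$ times the least number of hops of length at most $\delta$ joining $s$ to $y$ within $\mathcal S$ (infinite if there is no such path). In both cases $\rho=1-\delta/e>0$, and:

- $\ell(y)=0$ only for $y=s$;
- a nominal step increases $\ell$ by at most $\delta$;
- if $\ell(z)<\infty$, some $z'\in\mathcal N_\epsilon(z)$ has $\ell(z')\le(\ell(z)-e)_+$.

Define $F(u)=\sup\{U(y)-U(s):\ell(y)\le u_+\}$. This function is bounded and vanishes for $u\le0$. By (10) and the properties above,

$$F(u)\le g+\alpha F(u+\delta)+(1-\alpha)F(u+\delta-e)\qquad(u>0).\tag{11}$$

Let $S_0=\delta$, and let $S_k$ have independent increments equal to $\delta$ with probability $\alpha$ and to $\delta-e$ otherwise. Their mean is $-e(\rho-\alpha)<0$. Let $T$ be the first time that $S_k\le0$. Since $S_{T\wedge n}\ge\delta-e$, optional stopping gives

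$$e(\rho-\alpha)\,\mathbb E[T\wedge n]=\delta-\mathbb ES_{T\wedge n}\le e.$$

So $\mathbb ET\le1/(\rho-\alpha)$. Iterating (11) gives $F(\delta)\le g\,\mathbb E[T\wedge n]+\mathbb EF(S_{T\wedge n})$. The last term tends to zero by bounded convergence. Since $s$ was arbitrary and $PU(s)\le U(s)+F(\delta)$,

$$PU\le U+\frac g{\rho-\alpha}.$$

**Step 3: closing the recursion.** By (10), $U\le W+G\le PMW+g+G$. With step 2, this gives $K\le G+g(1+1/(\rho-\alpha))$. Lemma 2 and the identity $q-\gamma\alpha=1-\gamma$ prove (5). ∎

**Proof of Corollary 1.** For either choice of $\Phi$ and any relaxation parameter, let $v,\tilde v$ be the fixed points for $\pi,\tilde\pi$, with action values $Q,\tilde Q$. By Lemma 1, at each state all these values lie in a common interval of length $B=H\kappa+2\gamma H^2L(\epsilon+\delta)$.

Put $D=\|v-\tilde v\|_\infty\le B$, so that $|Q-\tilde Q|\le\gamma D$. Couple the two action distributions so that they agree with probability at least $1-\eta$. Then $D\le(1-\eta)\gamma D+\eta B$, that is, $D\le b:=\eta B/(1-\gamma+\gamma\eta)$.

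The hypothesis on $\Gamma$ gives $J(\pi|P^{\Gamma,\alpha})=J_\alpha(\pi)$. Applying the bound $b$ twice,

$$J(\tilde\pi|P^{\Gamma,\alpha})\le J_\alpha(\pi)+b\le J_{\rm wc}(\pi)+\Delta_\alpha+b\le J_{\rm wc}(\tilde\pi)+\Delta_\alpha+2b.\qquad∎$$

## C. Sharpness in Theorem 1

All lower bounds are trivial at $\alpha=0$, so assume $\alpha>0$. Let $\tau\ge1$ be the time of the first skip. Then $\mathbb E\gamma^\tau=\gamma\alpha/q$.

Each example has a size parameter $N$. Its boundary has no effect before a time that tends to infinity with $N$, and the reward at time $t$ is $O(1+t)$ uniformly in $N$. The boundary therefore changes returns by $o(1)$, uniformly over adversaries and skipping rules. We report limits as $N\to\infty$. A finite weighted tree embeds isometrically in $L_\infty$ through $s\mapsto(d(s,u))_u$.

**The tree.** The root $x_0$ is the initial state and has level $0$. Each vertex $s$ of level $j<N$ has a child $n(s)$ of level $j+1$ at distance $\delta$, called a *landing vertex*. Each landing vertex $z$ also has a child $z^*$ of the same level at distance $\epsilon$. The *spine* is the path through $z_t=n(x_{t-1})$ and $x_t=z_t^*$.

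Let $f(x_0)=0$. Moving away from the root, let $f$ have slope $-L$ on spine edges and $+L$ on all others. An action chooses whether to *go* from $s$ to $n(s)$ or to *stay*, and also chooses a bit $b$. Vertices of level $N$ are absorbing. The reward is $f(s)+\kappa b$. The policy $\tilde\pi$ always goes, with $b=0$ at the vertices $x_t$ and $b=1$ elsewhere.

**The comb.** Delete every starred vertex off the spine, together with its descendants. What remains is the spine and the *teeth* $\{z_t,n(z_t),n(n(z_t)),\dots\}$.

**Part (a).** Use the comb with $\pi=\tilde\pi$. As $\epsilon<\delta$, the only nontrivial neighborhoods are the pairs $\{z_t,x_t\}$. The nominal path from $z_t$ starts at a higher value of $f$ than the path from $x_t$, climbs at the maximal rate for the same number of moves, and always collects $\kappa$. Hence $\Gamma^\pi(z_t)=x_t$.

The fully attacked process visits $x_0,x_1,\dots$. The relaxed process agrees with it before $\tau$ and then climbs tooth $\tau$. The gap is

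$$\mathbb E\gamma^\tau\sum_{k\ge0}\gamma^k\big(\kappa+L\epsilon+kL(\epsilon+2\delta)\big)=\mathbb E\gamma^\tau\cdot HC.\tag{12}$$

**Part (b).** Use the full tree. Let $\pi$ go at landing vertices and stay elsewhere, always with $b=0$. For a landing vertex $z$ of level $j$, we have $\mathcal N_\epsilon(z)=\{z,z^*\}$ and

$$V^\pi(z|P_0)=Hf(z)+\gamma H^2L\delta(1-\gamma^{N-j}),\qquad V^\pi(z^*|P_0)\le Hf(z)+HL\epsilon.$$

Since $\epsilon<\delta\le\gamma H\delta$, we get $\Gamma^\pi(z)=z^*$ whenever $N-j$ exceeds a constant. Under $\tilde\pi$, each step after $\tau$ now raises $f$ by $L(\delta+(1-\alpha)\epsilon)$ in expectation. This replaces $C$ by $C^+$ in (12).

**Part (c).** For $\epsilon<\delta$, part (a) suffices because $C^+\le2C$. For $\epsilon\ge\delta$, keep the spine and attach a single leaf $w_t$ at distance $\delta$ from each $z_t$. There is one action, with $x_{t-1}\to z_t\to w_t\to w_t$ and $x_N$ absorbing. The reward is $-L\,d(x_0,s)$.

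For $t<N$, the vertex $x_t$ is at least as deep as $w_t$, and its nominal path goes deeper. So it has lower nominal value than $w_t$. Among vertices outside the subtree of $x_t$, the leaf $w_t$ has the strictly lowest nominal value. That subtree meets $\mathcal N_\epsilon(z_t)$ only in $x_t$ and misses $\mathcal N_\epsilon(w_t)$. Thus $\Gamma^\pi(z_t)=x_t$ and $\Gamma^\pi(w_t)=w_t$.

At time $\tau+k$ the two rewards differ by at least $(k+1)L\epsilon$, so the gap is at least $\gamma\alpha H^2L\epsilon/q$. Finally, $C^+\le4LH\epsilon$. ∎

## D. Proof of Theorem 3

**Upper bound.** If $\rho\le5q$, use (4) and $1/q\le6/(q+\rho)$. Otherwise $\epsilon>\delta$, so $\kappa+LH(\epsilon+\delta)\le2C$. Since $\alpha\le q<\rho/5$ and $\rho\le1$,

$$(q+\rho)\Big(1+\frac1{\rho-\alpha}\Big)\le\frac65+\frac32<3,$$

and (5) gives the claim.

**General spaces with $\epsilon<2\delta$.** Here $\rho=0$. Use the comb and $\tilde\pi$. The worst-case return is at most that of the path $x_0,x_1,\dots$.

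Consider any adversary subject to skips. Once a completed transition ends on a tooth, the process cannot leave it, because the next nominal state is at distance at least $\min\{2\delta,\delta+\epsilon\}>\epsilon$ from every vertex off that tooth. At time $t$ the process is at some $x_j$ or on tooth $j$, with $j\le t$, so its reward is at least $f(x_t)$. From time $\tau$ on, it is on a tooth of index at most $\tau$, with reward at least $f(z_\tau)+\kappa$. The gap is therefore at least

$$\frac{\gamma\alpha}q\sum_{k\ge0}\gamma^k\big(\kappa+L\epsilon+kL(\epsilon+\delta)\big)=\frac{\gamma\alpha H}q\big(\kappa+LH(\epsilon+\gamma\delta)\big)\ge\frac{\gamma\alpha HC}{2q}.$$

If $\epsilon<\delta$, the adversary cannot slow the climb either. The reward at time $\tau+k$ is then at least $f(z_\tau)+\kappa+kL\delta$, and (12) gives the exact value $\gamma\alpha HC/q$.

**Convex spaces.** Let $\mathcal S=[-N,N]\times[0,N]$ with the $L_\infty$-norm and initial state $(0,0)$. The nominal dynamics, clipped to $\mathcal S$, are

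$$(x,h)\mapsto\begin{cases}(x-\delta,\ \min\{\delta,\epsilon\}),&h=0,\\(x+\delta,\ h+\delta),&h>0.\end{cases}$$

The reward of action $b\in\{0,1\}$ is $Lx+\kappa b$, and the policy plays $b=\mathbf 1\{h>0\}$. The dynamics and $r^\pi$ are nondecreasing in the coordinatewise order, and $M$ preserves this property. Every $U_\alpha^\pi$ is therefore nondecreasing. So for every $\alpha$, an optimal attack subtracts $\epsilon$ from both coordinates and clips.

Without skips, the state at time $t$ is $(-t(\epsilon+\delta),0)$. With skips, the first coordinate is larger by $\epsilon$ for each skip and by $2\delta$ for each earlier time with $h>0$. The gap thus equals

$$\gamma\alpha H^2L\epsilon+(\kappa+2\gamma\delta LH)\,\Sigma,\qquad\Sigma=\sum_{t\ge1}\gamma^t\Pr(h_t>0).\tag{13}$$

If $\epsilon\le\delta$, then $h_t>0$ exactly when $t\ge\tau$. So $\Sigma=\gamma\alpha H/q$, and (13) equals $\gamma\alpha HC^-/q$. This matches Theorem 2. Also $C^-\ge C-\gamma LH\epsilon\ge\frac23C$, which gives (6).

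If $\epsilon>\delta$, a skip leaves $h\ge\delta$, and each later step lowers $h$ by at most $\epsilon-\delta$. Hence $h_t>0$ whenever one of the last $m=\lceil\delta/(\epsilon-\delta)\rceil$ attacks was skipped. Therefore

$$\Sigma\ge\sum_{t\ge1}\gamma^t\big(1-(1-\alpha)^{\min\{t,m\}}\big)=\gamma\alpha H\,\frac{1-(1-q)^m}q\ge\frac{\gamma\alpha H}{q+1/m}\ge\frac{\gamma\alpha H}{q+2\rho}.$$

Here we used $(1-q)^m\le1/(1+mq)$ and $1/m\le\min\{1,(\epsilon-\delta)/\delta\}\le2\rho$. Next,

$$\epsilon(q+2\rho)+2\gamma\delta\ge(1-\gamma)\epsilon+2(\epsilon-\delta)+2\gamma\delta\ge(1+\gamma)\epsilon\ge\tfrac23(\epsilon+2\gamma\delta).$$

So (13) is at least $\frac23\gamma\alpha HC/(q+2\rho)\ge\frac13\gamma\alpha HC/(q+\rho)$.

**General spaces with $\epsilon\ge2\delta$.** Use the same box. Since $\Pr(h_t>0)\ge\alpha$ for $t\ge1$, (13) is at least $\gamma\alpha HC$. This suffices because $\rho\ge1/2$. ∎

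## E. Proof of Theorem 4

Let $Z_t$ be the nominal next state drawn at transition $t$. Define its occupancy measure as $(1-\gamma)\sum_{t\ge1}\gamma^{t-1}\mathrm{Law}(Z_t)$. Under $P^{\Gamma,\beta}$, this measure solves

$$\nu=(1-\gamma)\mu P^\pi+\gamma\big[\beta\nu+\Gamma_\#((1-\beta)\nu)\big]P^\pi,\tag{14}$$

where $\Gamma_\#$ denotes pushforward. The solution is unique because the right side is a contraction in total variation.

Let $\nu_1$ and $\nu_0$ be the solutions for $\beta\equiv1$ and $\beta\equiv0$, and set

$$\nu=\alpha\nu_1+(1-\alpha)\nu_0,\qquad\beta=\frac{d(\alpha\nu_1)}{d\nu}\in[0,1].$$

Then $\beta\nu=\alpha\nu_1$ and $(1-\beta)\nu=(1-\alpha)\nu_0$. Taking the convex combination of the equations for $\nu_1$ and $\nu_0$ shows that $\nu$ solves (14) for this $\beta$. The skip rate is $\int\beta\,d\nu=\alpha$, and

$$J(\pi|P^{\Gamma,\beta})=\mathbb E_\mu r^\pi+\gamma H\int\big(\beta r^\pi+(1-\beta)\,r^\pi\circ\Gamma\big)\,d\nu=\alpha J(\pi|P_0)+(1-\alpha)J(\pi|P^{\Gamma,0}).$$

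Theorem 1 at $\alpha=1$ gives $J(\pi|P_0)-J(\pi|P^{\Gamma,0})\le\gamma HC$, which proves (7).

For sharpness, use the comb and let $\tau$ be the first skip of an arbitrary rule, with $\gamma^\infty=0$. Equation 12 holds for this rule as well. No skip precedes $\tau$, so the skip rate is at most $\mathbb E\gamma^{\tau-1}$. A rate of at least $\alpha$ forces $\mathbb E\gamma^\tau\ge\gamma\alpha$, and hence a gap of at least $\gamma\alpha HC-o(1)$, uniformly over rules. ∎
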